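\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\KG}{\mathcal{K}(G)}
\newcommand{\LL}{\mathcal{L}}

\title{A Short Proof of the Tractability of Binary Networked\\ Public Goods Games on Tree-Like Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider three tasks in binary networked public goods games: finding a pure Nash equilibrium, maximizing utilitarian welfare, and maximizing egalitarian welfare. Using six dynamic programs, Yang and Wang showed that each task takes polynomial time on networks of constant treewidth and on networks whose critical clique graph is a forest. We give one short proof of all six results, valid whenever the critical clique graph has constant treewidth. The algorithm merges and prunes lists of partial profiles. Its correctness rests on a single exchange identity, with no recurrences and no nice tree decompositions. We also rederive the \np-hardness of the three tasks from one construction of a bipartite network of diameter at most three.
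\end{abstract}

\section{Introduction}
In a binary networked public goods game (BNPG), every vertex of a graph is a player who chooses whether to pay for a good that also serves her neighbors. Her benefit depends on how many members of her closed neighborhood pay. Think of households deciding whether to clear dry brush: each bears its own cost, while its fire risk depends on how many households nearby do the work.

Yu et al.~\cite{Yu} showed that finding a pure-strategy Nash equilibrium (PSNE) of a BNPG is hard in general but easy on trees and cliques. Yang and Wang~\cite{YW} added utilitarian and egalitarian welfare to the picture. Their main result, stated as Theorems~4--9 of~\cite{YW}, is that all three problems are polynomial-time solvable if the network has constant treewidth or its critical clique graph is a forest. Each of the six statements has its own dynamic program. This paper contributes the following.
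\begin{itemize}
\item We prove the six statements at once. For every fixed $k$, the three problems are polynomial-time solvable if the critical clique graph has treewidth at most $k$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:six}). The whole proof is in Sections~\ref{sec:lists} and~\ref{sec:tree}. Its only imported result is an algorithm that finds a tree decomposition.
\item We dispense with recurrences. In a table-based proof, the entries are indexed by numbers of investing neighbors, and one must show how these numbers change at each kind of node. Our invariant mentions neither such numbers nor the network. The numbers appear inside one pruning step and are then thrown away. The price is a generous exponent, $5k+O(1)$, which we do not try to optimize.
\item For completeness, we give short proofs of the hardness results (Section~\ref{sec:hard}). One construction serves all three problems, and it lowers the diameter bound in the welfare results of~\cite{YW} from four to three.
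\end{itemize}

\noindent\textbf{Related Works.}
The algorithms of~\cite{YW} use two nested tables for critical clique forests, and up to six cases over a nice tree decomposition for bounded treewidth. This bookkeeping is delicate. In the December 2020 version, the join rules pass the same neighbor counts to both children, whereas the counts of the children should be added. Maiti and Dey~\cite{MD} also solve the equilibrium problem by dynamic programming over a nice tree decomposition.

Parts of the theorem can be obtained from general frameworks too. The treewidth case can be encoded in that of Bonomo-Braberman and Gonzalez~\cite{BG}, which uses partial neighborhood systems and four kinds of nodes. That of Baghirova et al.~\cite{BGRS} captures equilibria and egalitarian welfare on graphs of bounded clique-width, through four recurrences over a clique-width expression. Its weights depend only on a vertex and its color, so it does not directly express utilitarian welfare.

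The ideas behind our proof have clear precedents. Classifying partial solutions by neighbor counts on both sides of a cut is due to Bui-Xuan, Telle, and Vatshelle~\cite{BTV}. Merging families of partial solutions and shrinking them to representative subfamilies appears in~\cite{BCKN,ST}. Closest to us are Bergougnoux and Kant\'e~\cite{BK}, who combine the two ideas and use exact counts to solve \prob{Max Cut}. What we add is the observation that, for BNPGs, these ideas reduce to identity~\eqref{eq:exchange} below. It handles all three objectives and can be applied directly along an arbitrary tree decomposition.

\section{Preliminaries}
Let $G=(V,E)$ be a simple undirected graph with $n\ge1$ vertices. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. A BNPG on the network $G$ gives each player $v\in V$ a cost $c(v)\ge0$ and an externality function $g_v:\{0,\dots,|N[v]|\}\to\mathbb{R}_{\ge0}$, which need not be monotone. A \emph{profile} is the set $S\subseteq V$ of players who invest. With $n[v,S]=|N[v]\cap S|$, the payoff of $v$ is
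\[
\mu(v,S)=g_v(n[v,S])-\mathbf{1}_S(v)\,c(v).
\]
The functions $g_v$ are given as tables of rationals. Our algorithm only adds, subtracts, and compares their entries and the costs, so real inputs are also allowed if these operations take unit time.

\smallskip\noindent\textbf{Nash equilibria.}
A player is \emph{content} under $S$ if switching her own action does not raise her payoff. A PSNE is a profile under which everybody is content.

\smallskip\noindent\textbf{Social welfare.}
The utilitarian welfare of $S$ is $\mathsf{USW}(S)=\sum_v\mu(v,S)$. Its egalitarian welfare is $\mathsf{ESW}(S)=\min_v\mu(v,S)$.

\smallskip\noindent\textbf{Problem formulation.}
Given a BNPG, \prob{PSNEC} asks for a PSNE or the answer that none exists. \prob{USWC} and \prob{ESWC} ask for a profile maximizing $\mathsf{USW}$ and $\mathsf{ESW}$, respectively.

\smallskip\noindent\textbf{Two hard problems.}
\prob{Red-Blue Dominating Set} (\prob{RBDS}) takes a bipartite graph with sides $B$ (blue) and $R$ (red) and an integer $\kappa\ge1$. It asks whether some set of at most $\kappa$ blue vertices dominates $R$, that is, contains a neighbor of every red vertex. This is \prob{Set Cover}, so it is \np-hard~\cite{GJ}. Deciding whether a graph has a nonempty $3$-regular induced subgraph is \np-hard as well~\cite{BGP,CC}.

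\section{BNPGs on General Networks}\label{sec:hard}
This section is independent of the algorithmic part. Its construction adds a second hub to the one that Yang and Wang use for egalitarian welfare.

\begin{theorem}\label{thm:hard}
\prob{PSNEC}, \prob{USWC}, and \prob{ESWC} are \np-hard on bipartite networks of diameter at most $3$. For the two welfare problems, this holds even if all costs are $0$ and all externality values are $0$ or $1$. In that case it is \np-hard to tell whether the maximum $\mathsf{ESW}$ is $0$ or $1$, which rules out approximation within any factor unless $\textsf{P}=\np$.
\end{theorem}

\begin{proof}
Take an instance of \prob{RBDS}. Add a vertex $h$ adjacent to all of $B$, a vertex $z$ adjacent to all of $R$, and the edge $hz$. The network is bipartite with sides $R\cup\{h\}$ and $B\cup\{z\}$. Its diameter is at most $3$, since every vertex is adjacent to an end of $hz$.

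For welfare, set all costs to $0$. Blue players always receive $1$. A red player $v$ receives $1$ if $n[v,S]\ge1$, player $h$ receives $1$ if $n[h,S]\le\kappa$, and player $z$ receives $1$ if $n[z,S]=0$. All other payoffs are $0$. The condition of $z$ says that $S\subseteq B$. So everybody receives $1$ exactly when $S$ solves the \prob{RBDS} instance, and either welfare optimum reveals whether such an $S$ exists.

For equilibria, set all costs to $1$ and all $g_v(0)$ to $0$. Choosing $g_v(t+1)-g_v(t)$ to be $0$, $1$, or $2$ makes a player with $t$ investing neighbors prefer to abstain, be indifferent, or prefer to invest (compare~\cite[Lemma~1]{MD}). Let red players prefer to invest when $t=0$, player $z$ when $t\ge1$, and player $h$ when $t>\kappa$. Let blue players be indifferent when $t=0$. In all other cases, players prefer to abstain. Every solution of the \prob{RBDS} instance is then a PSNE.

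Conversely, let $S$ be a PSNE. If $z\in S$, then no red player invests, so $h\in S$, so no blue player invests. But then $h$ has just one investing neighbor and is not content. Hence $z\notin S$, which forces $S\subseteq B$. As $h$ and the red players are content to abstain, $|S|\le\kappa$ and $S$ dominates $R$.
\end{proof}

The remaining hardness result of~\cite{YW} concerns games in which all players have the same cost and externality function. It says that deciding whether such a game has a PSNE other than $\emptyset$ and $V$ is \np-hard. Their argument is already short. Make every player indifferent when $t=3$, and let her prefer to abstain otherwise. The nonempty PSNEs are then the sets inducing $3$-regular subgraphs, and adding an isolated vertex ensures that $V$ is not one of them.

\section{Shortlists of Partial Profiles}\label{sec:lists}
We first turn the three problems into one. The \emph{view} of player $v$ under $S$ is the pair $(\mathbf{1}_S(v),n[v,S])$. A \emph{score} is a function
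\[
W(S)=\sum_{v\in V}w_v\bigl(\mathbf{1}_S(v),n[v,S]\bigr),
\]
where each $w_v$ is an arbitrary table of numbers. The view of a player determines her payoff. It also determines whether she is content, because a switch turns the view $(0,t)$ into $(1,t+1)$ and vice versa. So it suffices to find profiles of maximum score:
\begin{itemize}
\item For \prob{USWC}, let $w_v$ be the payoff of $v$.
\item For \prob{PSNEC}, let $w_v$ be $1$ if $v$ is content and $0$ otherwise. The PSNEs are the profiles of score $n$.
\item For \prob{ESWC}, let $w_v$ be $1$ if the payoff of $v$ is at least $q$ and $0$ otherwise. As in~\cite{YW}, try each of the at most $2n(n+1)$ possible payoffs as $q$. Return a profile of score $n$ for the largest $q$ that admits one.
\end{itemize}

Fix a score $W$. A \emph{shortlist} for a set $A\subseteq V$ is a family $\LL$ of subsets of $A$ with the following property:
\[
\text{for every profile $S$ there is an $X\in\LL$ with } W\bigl(X\cup(S\setminus A)\bigr)\ge W(S).
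\]
In words, the players of $A$ can always switch to an entry of the list without lowering the score. The family of all subsets of $A$ is a shortlist for $A$, and every shortlist for $V$ contains a profile of maximum score. We need two operations on shortlists.

\begin{lemma}[Merging]\label{lem:merge}
If $\LL$ and $\LL'$ are shortlists for disjoint sets $A$ and $A'$, then $\{X\cup X':X\in\LL,\ X'\in\LL'\}$ is a shortlist for $A\cup A'$.
\end{lemma}

\begin{proof}
Let the players of $A$ switch first, and then those of $A'$.
\end{proof}

The \emph{traces} on $A$ are the distinct sets $N(v)\cap A$ with $v\notin A$.

\begin{lemma}[Pruning]\label{lem:prune}
Suppose there are $r$ traces on $A$. Every shortlist $\LL$ for $A$ contains a shortlist for $A$ with at most $(n+1)^{2r}$ entries. It can be found in time $|\LL|(n+1)^r$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Let $N_1,\dots,N_r$ be the traces, and let $C_i$ be the set of players outside $A$ whose trace is $N_i$. For $X\subseteq A$ and $Y\subseteq V\setminus A$, put
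\[
\alpha(X)=\bigl(|X\cap N_1|,\dots,|X\cap N_r|\bigr),\qquad
\beta(Y)=\bigl(|Y\cap C_1|,\dots,|Y\cap C_r|\bigr).
\]
A player in $C_i$ has $|X\cap N_i|$ neighbors in $X$. A player $v\in A$ has $\sum_{i:\,v\in N_i}|Y\cap C_i|$ neighbors in $Y$. So under the profile $X\cup Y$, the views outside $A$ depend on $X$ only through $\alpha(X)$, and the views inside $A$ depend on $Y$ only through $\beta(Y)$. Consequently, if $\alpha(X)=\alpha(X')$ and $\beta(Y)=\beta(Y')$, then
\begin{equation}\label{eq:exchange}
W(X'\cup Y)-W(X\cup Y)=W(X'\cup Y')-W(X\cup Y').
\end{equation}
Indeed, each player outside $A$ contributes $0$ to both sides, and each player in $A$ contributes the same amount to both sides.

Order each $C_i$, and call $Y'\subseteq V\setminus A$ a \emph{test set} if it meets every $C_i$ in an initial segment. Group the entries of $\LL$ by their value of $\alpha$. For each group and each test set $Y'$, keep one entry $X'$ of the group that maximizes $W(X'\cup Y')$. There are at most $(n+1)^r$ groups and at most $(n+1)^r$ test sets, which gives the bounds on size and time.

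Now consider any $X\in\LL$ and $Y\subseteq V\setminus A$. Let $Y'$ be the test set with $\beta(Y')=\beta(Y)$, and let $X'$ be the entry kept for $Y'$ from the group of $X$. The right side of~\eqref{eq:exchange} is nonnegative, so $W(X'\cup Y)\ge W(X\cup Y)$. Thus any switch to an entry of $\LL$ can be replaced by a switch to a kept entry, and the kept entries form a shortlist.
\end{proof}

\section{Networks with Tree-Like Critical Clique Graphs}\label{sec:tree}
It remains to assemble $V$ from single players through sets with few traces.

The \emph{critical cliques} of $G$ are the classes of vertices with equal closed neighborhoods~\cite{LJK}. Between two such classes, either all edges are present or none is. The \emph{critical clique graph} $\KG$ has the classes as its vertices, and two classes are adjacent when the edges between them are present. It is computed by comparing neighborhoods.

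A \emph{tree decomposition} of a graph is a tree with a set of vertices $B_t$, called a bag, at each node $t$. The two ends of every edge must share a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} of the graph is the least possible width. For fixed $k$, Bodlaender's algorithm~\cite{Bod} finds in linear time a tree decomposition of width at most $k$ of any graph that has one.

\begin{theorem}\label{thm:main}
For every fixed $k$, \prob{PSNEC}, \prob{USWC}, and \prob{ESWC} are polynomial-time solvable on networks $G$ such that $\KG$ has treewidth at most $k$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:lists}, it suffices to compute a shortlist for $V$ of polynomial size. Compute a tree decomposition of $\KG$ of width at most $k$, and replace each critical clique by its members. This gives a tree decomposition of $G$ in which every bag is a union of at most $k+1$ critical cliques.

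Say that a bag \emph{guards} $A\subseteq V$ if it contains every player outside $A$ who has a neighbor in $A$. A guarded set has at most $k+2$ traces: one for each critical clique in the bag, and the empty trace.

Root the tree, and assign each player to the highest node whose bag contains her. Let $V_t$ be the set of players assigned to $t$ or to its descendants. These players occur only in the subtree of $t$. A neighbor of $V_t$ outside $V_t$ therefore occurs in that subtree, and she also occurs outside it, at the node to which she is assigned. Hence $V_t$ is guarded both by $B_t$ and by the bag of the parent of $t$, if there is one.

We compute a shortlist for each $V_t$, from the leaves upward. At node $t$, start with $A=\emptyset$ and the shortlist $\{\emptyset\}$. Then enlarge $A$ to $V_t$ as follows, pruning after every merge:
\begin{enumerate}
\item for each child $t'$ of $t$ in turn, merge with the shortlist for $V_{t'}$;
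\item for each player $v$ assigned to $t$ in turn, merge with the shortlist $\{\emptyset,\{v\}\}$ for $\{v\}$.
\end{enumerate}
By Lemmas~\ref{lem:merge} and~\ref{lem:prune}, the current list is always a shortlist for the current set $A$. At the root we obtain a shortlist for $V$.

The bag $B_t$ guards $A$ throughout. In step~1, this is because it guards each $V_{t'}$. In step~2, it guards $V_t$ and contains $V_t\setminus A$. So every list has at most $(n+1)^{2k+4}$ entries after pruning, and at most $(n+1)^{4k+8}$ before. There is one merge per tree edge and one per player. The total time is thus $(n+1)^{5k+10}$ times a polynomial in the input size.
\end{proof}

The six results of Yang and Wang are special cases.

\begin{corollary}\label{cor:six}
\prob{PSNEC}, \prob{USWC}, and \prob{ESWC} are polynomial-time solvable on networks whose critical clique graph is a forest and, for every fixed $k$, on networks of treewidth at most $k$.
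\end{corollary}

\begin{proof}
Forests have treewidth at most $1$. Picking one vertex from each critical clique shows that $\KG$ is isomorphic to an induced subgraph of $G$, so its treewidth is at most that of $G$.
\end{proof}

\noindent\textbf{Remark.}
The same two lemmas solve the three problems in polynomial time on networks of rank-width at most a fixed $k$. For such a network, the algorithm of Oum and Seymour~\cite{OS} finds in polynomial time a tree of maximum degree three with leaf set $V$ and the following property. Each tree edge splits $V$ into two parts, and the adjacency matrix between these parts has rank at most $3k+1$ over $\mathrm{GF}(2)$. Each part then has at most $2^{3k+1}$ traces. Root the tree at a subdivided edge, and merge and prune at every inner node.

\begin{thebibliography}{99}\small
\bibitem{BGRS} N.~Baghirova, C.~L. Gonzalez, B.~Ries, and D.~Schindl. Locally checkable problems parameterized by clique-width. arXiv:2203.02992, 2022.
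\bibitem{BK} B.~Bergougnoux and M.~M. Kant\'e. More applications of the $d$-neighbor equivalence: acyclicity and connectivity constraints. \emph{SIAM J. Discrete Math.} 35, 2021. arXiv:1805.11275.
\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25:1305--1317, 1996.
\bibitem{BCKN} H.~L. Bodlaender, M.~Cygan, S.~Kratsch, and J.~Nederlof. Solving weighted and counting variants of connectivity problems parameterized by treewidth deterministically in single exponential time. arXiv:1211.1505, 2012.
\bibitem{BG} F.~Bonomo-Braberman and C.~L. Gonzalez. A new approach on locally checkable problems. arXiv:2006.00681, 2020.
\bibitem{BGP} H.~Broersma, P.~A. Golovach, and V.~Patel. Tight complexity bounds for FPT subgraph problems parameterized by the clique-width. \emph{Theor. Comput. Sci.} 485:69--84, 2013.
\bibitem{BTV} B.-M. Bui-Xuan, J.~A. Telle, and M.~Vatshelle. Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems. \emph{Theor. Comput. Sci.} 511:66--76, 2013.
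\bibitem{CC} F.~Cheah and D.~G. Corneil. The complexity of regular subgraph recognition. \emph{Discrete Appl. Math.} 27:59--68, 1990.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{LJK} G.-H. Lin, T.~Jiang, and P.~E. Kearney. Phylogenetic $k$-root and Steiner $k$-root. In \emph{ISAAC}, 2000.
\bibitem{MD} A.~Maiti and P.~Dey. On parameterized complexity of binary networked public goods game. In \emph{AAMAS}, 2022. arXiv:2012.01880.
\bibitem{OS} S.~Oum and P.~Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory Ser. B} 96:514--528, 2006.
\bibitem{ST} S.~H. S{\ae}ther and J.~A. Telle. Between treewidth and clique-width. arXiv:1404.7758, 2014.
\bibitem{YW} Y.~Yang and J.~Wang. A refined study of the complexity of binary networked public goods games. arXiv:2012.02916, 2020.
\bibitem{Yu} S.~Yu, K.~Zhou, P.~J. Brantingham, and Y.~Vorobeychik. Computing equilibria in binary networked public goods games. In \emph{AAAI}, 2020. arXiv:1911.05788.
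\end{thebibliography}

\end{document}
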